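\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\par\medskip}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{Constant-factor optimization of an exhaustive storage process with unobserved workload and random output rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a storage process with a linear holding cost and a lower semicontinuous, superlinear output capacity cost. Assume that either the input consists of discrete jobs or the capacity cost is at least a positive multiple of the rate. The operator has a clock and sees only whether the buffer is empty. We construct a randomized output rate whose expected cost, for every fixed input path and every horizon, is at most $9$ times that of an operator who knows the whole input in advance. With positive setup and running costs a factor $18$ holds, provided that the workload is observed while the machine is off and the horizon of the benchmark is extended by a constant. Without setup and running costs we prove three further results. Deterministic rules admit no finite factor in general. For a finite-mean subordinator input, a deterministic rule which does not depend on the input law attains the factor $3$ for the long-run average cost. For jobs of several classes, one emptiness signal per class and capacity cost $r^\alpha$ with $\alpha\geq2$, a deterministic rule attains the factor $16$.
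\end{abstract}

\bigskip
\noindent{\bf Keywords:} L\'evy storage process. Output rate control. Partial information. Speed scaling.

\smallskip
\noindent{\bf AMS Subject Classification (MSC2020):} 60K25, 90B22, 68W27.

\section{Introduction}
Building on \cite{kella1998}, Jacobovic and Kella \cite{jk} study a storage system whose operator is absent while the machine works. She selects an output rate when an on period starts, and hears nothing more until the buffer is empty. They find the best such rate when she knows the initial workload, and when she knows only the initial number of customers. This leaves open how much is lost by not watching the buffer.

If the rate must stay constant during an on period, the loss can be infinite (Example 1 in Section \ref{sec:examples}). However, an unattended machine can also follow a preset schedule of rates. We show that the loss is then bounded by an absolute constant, even in comparison with an operator who knows the future. The schedule requires no statistical information about the input.

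Throughout, the holding cost is linear. The capacity cost is lower semicontinuous and superlinear, and it may take the value $\infty$, so a maximal rate or a finite set of rates is allowed. To prevent busy periods from accumulating, we assume that the input is a step function or that the capacity cost is at least a positive multiple of the rate. Our results are as follows. Setup and running costs appear only in the second.
\begin{enumerate}
\item There is a rule which uses only a clock, one uniform random variable and the emptiness signal, and whose expected cost is at most $9$ times the minimal cost. This holds for every horizon and every input path that is fixed independently of the random variable (Theorem \ref{thm:nine}).
\item With positive setup and running costs there is a rule with factor $18$, relative to the minimal cost over a horizon which is longer by a constant. As in \cite{jk}, this rule observes the workload during off periods only (Theorem \ref{thm:setup}).
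\item Randomization is necessary. For a simple piecewise linear capacity cost, no deterministic unattended rule has a finite factor (Theorem \ref{thm:impossible}).
\item For a finite-mean subordinator input, a deterministic schedule is within a factor $3$ of the minimal long-run average cost (Theorem \ref{thm:levy}). No factor below $e/(e-1)$ is possible in general, even if the input law is known (Example 2).
\item For jobs of several classes with arbitrary holding cost rates and capacity cost $r^\alpha$, $\alpha>1$, one emptiness signal per class yields the factor $(\alpha/(\alpha-1))^{2\alpha}$ (Theorem \ref{thm:classes}). This is at most $16$ when $\alpha\geq2$.
\end{enumerate}
We do not claim that these factors are the smallest possible.

Section \ref{sec:model} describes the model and gives a lower bound on the cost of every output. Section \ref{sec:opt} constructs the randomized rule, and Section \ref{sec:det} treats deterministic rules. Two examples are worked out in Section \ref{sec:examples}, and Section \ref{sec:classes} deals with several classes.

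\subsection{Related literature}
Service rate control with an observed state is classical, see e.g.\ \cite{doshi,gh}, and \cite{fk} for switching on a server according to the workload. A L\'evy queue in which a timer triggers a change of dynamics is analyzed in \cite{bbk}. For Poisson arrivals with known load and power-law costs, \cite{wat,khanna} bound the loss from using one fixed rate whenever the server is busy. There the holding cost is charged per customer.

For arbitrary job arrivals our objective is known as fractional weighted flow time plus energy. When service demands are revealed on arrival, \cite{bcp} obtains the factor $2$ for general capacity costs. The work closest to ours is that of Azar, Devanur, Huang and Panigrahi \cite{adhp}. They assume that all arrivals and departures are observed, that service demands are not, and that the capacity cost is $r^\alpha$. Their factors are $2+1/(\alpha-1)$ for one class and $2^{O(\alpha)}$ for several classes, and we know of no later improvement in that model. With less information, Theorem \ref{thm:nine} removes the restriction to power laws (at the price of a larger constant unless $\alpha$ is close to $1$), and Theorem \ref{thm:classes} removes the exponential growth in $\alpha$. It matters that holding is charged per unit of work. If it is charged per customer and demands are unknown, then no factor is valid for all capacity costs \cite{chan}.

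Several ingredients have precedents. Accelerating a job of unknown size appears in \cite{ls}, and reversing in time the schedule of an informed operator is an idea of \cite{adhp}. The supremum in \eqref{eq:M} below is the backlog bound for a service curve in network calculus \cite{lbt}. Convex conjugates are used to bound speed scaling costs from below in \cite{dh}. Randomized waiting times and the constant $e/(e-1)$ go back to the rent-or-buy problem \cite{kmmo}. The balancing of setup, idling and holding costs in Phase II follows the approach of \cite{lam}.

\section{Model setup}\label{sec:model}
The input $J=(J_t)_{t\geq0}$ is a nonnegative, nondecreasing, right-continuous function. Put $J_{0-}=0$ and $J[s,t]=J_t-J_{s-}$. An output rate is a measurable function $R\geq0$. It is \emph{feasible} if the workload
\[
W_t=J_t-\int_0^tR_u\,\dd u
\]
is nonnegative for all $t$. The model assumptions are:
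\begin{enumerate}
\item Holding a unit of work costs $1$ per unit of time. A general rate $h>0$ is handled by dividing all costs by $h$.
\item Output at rate $r$ costs $D(r)$ per unit of time. The function $D:[0,\infty)\to[0,\infty]$ is lower semicontinuous and finite at some $r>0$, $D(0)=0$, and $D(r)/r\to\infty$ as $r\to\infty$.
\item Either $J$ is a step function with finitely many jumps in bounded intervals, or there is $d>0$ such that $D(r)\geq dr$ for all $r$.
\end{enumerate}
The cost up to time $T$ and its minimal value are
\[
C_T(R)=\int_0^T\left[W_t+D(R_t)\right]\dd t\,,\qquad C_T^*=\inf\{C_T(\tilde R):\tilde R\text{ feasible}\}\,.
\]
Thus $C_T^*$ is the cost of an operator who knows $J$ in advance.

For $a\geq0$ let
\begin{equation}\label{eq:Q}
Q(a)=\max_{r\geq0}\{ar-D(r)\}
\end{equation}
and let $q(a)$ be the largest maximizer. By the second assumption both are finite, $Q$ is convex with $Q(0)=0$, and $q$ is its right derivative. In particular $q$ is nondecreasing and right-continuous, and
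\begin{equation}\label{eq:Dq}
Q(a)=\int_0^aq(v)\,\dd v\,,\qquad D(q(a))=aq(a)-Q(a)=\int_{(0,a]}v\,\dd q(v)\,.
\end{equation}
Define
\begin{equation}\label{eq:M}
M_t=\sup_{0\leq s\leq t}\left\{J[s,t]-Q(t-s)\right\}\in[0,J_t]\,.
\end{equation}

\begin{theorem}\label{thm:lower}
For every $T\geq0$ we have $\int_0^TM_t\,\dd t\leq C_T^*$.
\end{theorem}

\begin{proof}
For $y>0$ let $\kappa(y)=\inf\{a\geq0:q(a)\geq y\}\in[0,\infty]$. This is the marginal price of capacity at level $y$. By \eqref{eq:Dq}, $Q(a)=\int_0^\infty(a-\kappa(y))^+\dd y$. If $r>0$ and $a\leq\kappa(r)$ is finite, then
$\int_0^r(\kappa(y)\wedge a)\,\dd y=ar-Q(a)\leq D(r)$. Letting $a\uparrow\kappa(r)$ gives
\begin{equation}\label{eq:kappa}
\int_0^r\kappa(y)\,\dd y\leq D(r)\,.
\end{equation}

Let $\tilde R$ be feasible with workload $\tilde W$. Put $\Lambda_y=\{u\geq0:\tilde R_u>y\}$ and denote Lebesgue measure by $|\cdot|$. For $s\leq t$,
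\[
J[s,t]\leq\tilde W_t+\int_s^t\tilde R_u\,\dd u=\tilde W_t+\int_0^\infty|\Lambda_y\cap[s,t]|\,\dd y\,.
\]
Since $|\Lambda_y\cap[s,t]|\leq(t-s-\kappa(y))^++|\Lambda_y\cap[t-\kappa(y),t]|$, it follows that
\[
M_t\leq\tilde W_t+\int_0^\infty|\Lambda_y\cap[t-\kappa(y),t]|\,\dd y\,.
\]
By Tonelli's theorem, with $\infty\cdot0=0$, the integral of the last term over $t\in[0,T]$ is at most
\[
\int_0^\infty\kappa(y)\,|\Lambda_y\cap[0,T]|\,\dd y=\int_0^T\int_0^{\tilde R_u}\kappa(y)\,\dd y\,\dd u\,.
\]
Now apply \eqref{eq:kappa}.
\end{proof}

A \emph{clock rule} assigns to every starting time $s$ a schedule $r_s(t)$, $t>s$, which does not depend on the input. Write $S_s(t)=\int_s^tr_s(u)\,\dd u$. The schedule is started when the buffer ceases to be empty and is followed until the buffer is empty again. Formally, $\sigma_1=\inf\{t:J_t>0\}$,
\[
\beta_n=\inf\{t>\sigma_n:J[\sigma_n,t]\leq S_{\sigma_n}(t)\}\,,\qquad\sigma_{n+1}=\inf\{t\geq\beta_n:J_t>J_{\beta_n}\}\,,
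\]
$R_t=r_{\sigma_n}(t)$ on the busy period $(\sigma_n,\beta_n)$, and $R_t=0$ outside the busy periods.

Both clock rules that we use satisfy $r_s(t)\leq q(4(t-s))$. If $D(r)\geq dr$, then $q=0$ on $[0,d)$ and so $\beta_n-\sigma_n\geq d/4$. If $J$ is a step function, then every busy period has positive length and begins with a new jump. In either case the rule is defined on all of $[0,\infty)$ and is feasible, with $W_{\sigma_n-}=W_{\beta_n}=0$ whenever these times are finite.

\section{Optimization}\label{sec:opt}
If $S_s(t)\geq Q(t-s)$, then $W_t\leq M_t$, and Theorem \ref{thm:lower} bounds the holding cost. The difficulty is the capacity cost. A long busy period does not imply a large workload, so the machine may speed up at a moment when a low rate would have sufficed. We deal with this by speeding up at random times. Phase I treats the model of Section \ref{sec:model}, and Phase II adds setup and running costs.

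\subsection*{Phase I}
Fix any $b>0$ and let $U\sim U[0,1]$. For $j\in\mathbb Z$ and $s\geq0$ define
\[
k_j=2^jb\,,\qquad G_j=\left\{(U+i)\frac{k_j}{8}:i\in\mathbb Z\right\},\qquad t_j(s)=\min\left\{t\in G_j:t\geq s+\frac{k_j}4\right\}.
\]
Then
\begin{equation}\label{eq:window}
\frac{k_j}4\leq t_j(s)-s<\frac{3k_j}8\,,
\end{equation}
so the intervals $[t_j(s),t_{j+1}(s))$ partition $(s,\infty)$. The \emph{randomized clock rule} has the schedules
\begin{equation}\label{eq:schedule}
r_s(t)=q(k_j)\ \ ,\ \ t_j(s)\leq t<t_{j+1}(s)\,.
\end{equation}

\begin{theorem}\label{thm:nine}
Under the assumptions of Section \ref{sec:model}, for every fixed input $J$ and every $t\geq0$ the randomized clock rule satisfies
\[
W_t\leq M_t\qquad\text{and}\qquad ED(R_t)\leq8M_t\,.
\]
Consequently, $EC_T(R)\leq9C_T^*$ for every $T\geq0$.
\end{theorem}

Note that the start of the busy period which covers $t$ depends on $U$ in a complicated way. For this reason the grids $G_j$ are attached to absolute time. This makes it possible to bound the capacity cost for all starting times at once.

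\begin{lemma}\label{lem:key}
The schedules \eqref{eq:schedule} satisfy $S_s(t)\geq Q(t-s)$ for all $s<t$. Moreover, for every $t$ there is a random variable $Z_t\geq0$ with $EZ_t\leq8M_t$ such that, for all $s\in[0,t)$,
\[
S_s(t)\leq J[s,t]\quad\Longrightarrow\quad D(r_s(t))\leq Z_t\,.
\]
\end{lemma}

\begin{proof}
Let
\[
c_j=q(k_j)-q(k_{j-1})\,,\qquad x_j=\frac{c_jk_j}8\,,\qquad B_n=\sum_{j<n}x_j\,.
\]
These numbers are deterministic, nonnegative and finite, and $q(k_n)=q(0)+\sum_{j\leq n}c_j$. By \eqref{eq:Dq},
\begin{equation}\label{eq:energy}
D(q(k_n))\leq\sum_{j\leq n}c_jk_j=8B_{n+1}\,.
\end{equation}
Let $U_j$ be the fractional part of $8t/k_j-U$. It is uniformly distributed, and $t-U_jk_j/8$ is the last point of $G_j$ which does not exceed $t$.

Take $s<t$, write $a=t-s$ and $t_j=t_j(s)$, and let $n$ be such that $t_n\leq t<t_{n+1}$. By \eqref{eq:window}, $a<k_n$. Since $q(v)\leq q(0)+\sum_jc_j1_{\{v>k_j/2\}}$, we have
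\[
Q(a)\leq q(0)a+\sum_{j\leq n}c_j\left(a-\frac{k_j}2\right)^+,\qquad S_s(t)=q(0)a+\sum_{j\leq n}c_j(t-t_j)\,.
\]
Again by \eqref{eq:window}, for $j\leq n$,
\[
(t-t_j)-\left(a-\frac{k_j}2\right)^+=(t-t_j)\wedge\left(\frac{k_j}2-(t_j-s)\right)\geq(t-t_j)\wedge\frac{k_j}8\,.
\]
If $j<n$, then $t-t_j\geq t_{j+1}-t_j>k_j/8$. For $j=n$ we have $t-t_n\geq U_nk_n/8$, because $t_n\in G_n$. Therefore
\begin{equation}\label{eq:excess}
S_s(t)-Q(t-s)\geq B_n+U_nx_n\geq0\,,
\end{equation}
which proves the first claim.

If $S_s(t)\leq J[s,t]$, then the left side of \eqref{eq:excess} is at most $M_t$. In view of \eqref{eq:energy}, the required implication holds with
\[
Z_t=8\sup\{B_{n+1}:n\in\mathbb Z,\ B_n+U_nx_n\leq M_t\}\,,\qquad\sup\emptyset=0\,.
\]
If $B_n\leq M_t$ for all $n$, or for no $n$, then $Z_t\leq8M_t$. Otherwise there is a largest $\ell$ with $B_\ell\leq M_t$. This index is deterministic, $0\leq M_t-B_\ell<x_\ell$, and
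\[
Z_t\leq8B_\ell+8x_\ell1_{\{U_\ell x_\ell\leq M_t-B_\ell\}}\,.
\]
The right side has expectation $8M_t$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:nine}:}
If $t$ lies in a busy period which starts at $s$, then $0\leq W_t=J[s,t]-S_s(t)$. Lemma \ref{lem:key} gives $W_t\leq M_t$ and $D(R_t)\leq Z_t$. At any other time $R_t=0$ and $W_t\leq J[t,t]\leq M_t$. Take expectations, integrate and apply Theorem \ref{thm:lower}.\hfill\rule{1ex}{1ex}

\begin{remark}\normalfont
By conditioning, Theorem \ref{thm:nine} extends to random inputs which are independent of $U$. No stationarity or moment assumption is needed. If the third model assumption fails, one may use the rule for the cost $D(r)+\varepsilon r$. Since no feasible output exceeds $J_T$ by time $T$, this gives $EC_T(R)\leq9C_T^*+9\varepsilon J_T$ for any chosen $\varepsilon>0$.
\end{remark}

\subsection*{Phase II}
Now the machine is either on or off. It is off before time $0$, it is switched finitely often in bounded intervals, and it has no output while off. Every switch-on costs $K>0$, and a running cost $m>0$ per unit of time is paid while the machine is on. Denote the total cost on $[0,T]$ by $\hat C_T$ and its infimum over all feasible controls by $\hat C^*_T$. For instance, let $\rho$ be the mean input rate, $m=d\rho$, and $D(r)=d(r-\rho)^+$ up to a maximal rate. Then every policy of \cite{jk} has the same cost here as it has there.

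Let $\hat D(r)=D(r)+m1_{\{r>0\}}$. The function $\hat D(r)/r$ is positive and lower semicontinuous on $(0,\infty)$ and tends to infinity at both ends. Hence it has a minimizer $r^\circ$, and in this phase we set
\[
d=\hat D(r^\circ)/r^\circ\,,\qquad L=2K/m\,.
\]
Note that $m\leq dr^\circ$ and that $\hat D$ satisfies all the model assumptions, whatever the input. Define $Q,q,M$ and the schedules \eqref{eq:schedule} with $\hat D$ in place of $D$ and with $b=d$. Then $Q=0$ on $[0,d]$, $q=0$ on $[0,d)$ and $q(d)\geq r^\circ$. Thus $r_s(t)$ is zero before $t_0(s)$ and positive from then on.

Each cycle of our rule starts with an empty buffer and the machine off, and proceeds as follows.
\begin{enumerate}
\item Switch on at the first time $\sigma$ at which $W_\sigma\geq m/4$ or the holding cost accumulated in this off period reaches $K/2$.
\item A busy period starts at $\sigma$, and a new one starts whenever the buffer ceases to be empty while the machine is on. In a busy period which starts at $s$ use the rate $r_s(t)$, except that the rate $0$ is replaced by $r^\circ$ if $s=\sigma$ or $t\geq\sigma+L$.
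\item Switch off at the first time $t\geq\sigma+L$ at which $W_t=0$.
\end{enumerate}
Every busy period of a cycle, except perhaps the first and the last, has length at least $d/4$, so the rule is well defined. While the machine is on, only the emptiness signal is used.

\begin{theorem}\label{thm:setup}
Let $K,m>0$, let $D$ satisfy the second model assumption and put $T_0=\max\{d,L\}$. For every fixed input $J$ and every $T\geq0$, the above rule satisfies
\[
E\hat C_T\leq18\,\hat C^*_{T+T_0}\,.
\]
\end{theorem}

Since $T_0$ does not depend on $T$, the factor $18$ also holds for the total cost on $[0,\infty)$ and for the upper limit of the average cost.\medskip

\begin{proof}
Fix a competing control and let $\tilde C$ be its cost on $[0,T+T_0]$. Its running and capacity costs are together at least $\hat D$ of its rate. Theorem \ref{thm:lower} therefore gives $\int_0^{T+T_0}M_t\,\dd t\leq\tilde C$. Since $M_t\geq J[(t-d)^+,t]$, this also implies $dJ_T\leq\tilde C$.

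We claim that at almost every time at which our machine is on,
\begin{equation}\label{eq:on}
W_t+\hat D(R_t)\leq M_t+Z_t+\tfrac54dR_t\,.
\end{equation}
It suffices to consider a busy period, starting at $s$ say. If $s\neq\sigma$, then $W_{s-}=0$. If $s=\sigma$, then $W_{s-}\leq m/4\leq dr^\circ/4$ and the rate before $t_0(s)$ is $r^\circ$.

For $t<t_0(s)$ we have $Q(t-s)=0$, and hence $W_t\leq W_{s-}+M_t\leq dR_t/4+M_t$. Also $\hat D(R_t)=dR_t$, so \eqref{eq:on} holds. For $t\geq t_0(s)$, observe that the output during $(s,t_0(s))$ is at least $W_{s-}$, because $t_0(s)-s\geq d/4$. Thus $0\leq W_t\leq J[s,t]-S_s(t)$, and \eqref{eq:on} follows from Lemma \ref{lem:key}. As $\int_0^TR_t\,\dd t\leq J_T$, the expected integral over $[0,T]$ of the right side of \eqref{eq:on} is at most $(9+\frac54)\tilde C$.

The costs not covered by \eqref{eq:on} are the setups, the holding cost while off, and the running cost while the rate is zero. Let $\sigma_1<\dots<\sigma_N$ be our switch-on times in $[0,T]$, let $\tau_n$ be the switch-off time that follows $\sigma_n$, and put $\tau_0=0$. Let $H<K/2$ be our holding cost on $[\tau_N,T]$, with $H=0$ if $\tau_N\geq T$. In each cycle the machine is on with zero rate for at most $L$ units of time. So the remaining costs are at most
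\begin{equation}\label{eq:overhead}
N\left(K+\frac K2+mL\right)+H\leq7\left(\frac{NK}2+H\right).
\end{equation}

Charge the competitor $K/2$ for every switch in either direction, instead of $K$ for every switch-on. This does not increase its cost. Consider the disjoint intervals $[\tau_{n-1},\sigma_n+L)$, $1\leq n\leq N$. In each of them the competitor pays at least $K/2$. This is clear if it switches there, and if it is on throughout it pays at least $mL$. If it is off throughout, its workload is at least $W_t$ up to $\sigma_n$ and at least $W_{\sigma_n}$ afterwards. By the definition of $\sigma_n$, its holding cost is then at least $\min\{K/2,mL/4\}=K/2$.

On $[\tau_N,T]$ we have $W_t<m/4$, and the same three cases show that the competitor pays at least $H$ there. Hence \eqref{eq:overhead} is at most $7\tilde C$ for every value of $U$. Since $9+\frac54+7<18$, the theorem is proved.
\end{proof}

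\section{Optimization with deterministic output rates}\label{sec:det}
For the rest of the paper there are no setup or running costs. In \cite{jk} random rates are allowed, but an optimal rate turns out to be a deterministic function of the initial workload. When the input is arbitrary, randomization becomes necessary.

Call a deterministic rule \emph{unattended} if it operates as follows. It observes the input, with no output, until a time of its choice. It then follows a schedule, which may depend on all that it has observed, until the buffer is empty. Its later behavior is unrestricted. This class includes every deterministic rule that sees only the emptiness signal.

\begin{theorem}\label{thm:impossible}
Let the available rates be $[0,2]$, with $D(r)=(r-1)^+$. There is no deterministic unattended rule and no $c<\infty$ such that $C_\infty(R)\leq c\,C^*_\infty$ for all inputs which consist of finitely many jumps.
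\end{theorem}

\begin{proof}
Suppose that there are, with $c\geq1$. Put $L=4c+2$. Choose $\eta\in(0,1)$ so small that $\varepsilon=(2L+1)\eta$ satisfies $2c\varepsilon e^{2cL}<1/(2c)$. Let a job of size $\eta$ arrive at time $0$. If nothing else arrives, the rule must start its schedule at some finite time $\sigma$. Let $r(u)$ be the scheduled rate at time $\sigma+u$, and put
\[
S(u)=\int_0^ur(v)\,\dd v\,,\qquad X(u)=\int_0^u(r(v)-1)^+\dd v\,.
\]

Let $F$ be nondecreasing and $2$-Lipschitz, with $F(0)=0$ and $F$ constant on $[L,\infty)$. Continue the input by
\[
J_{\sigma+u}=\eta+F(\delta\lfloor u/\delta\rfloor)\,,\qquad\delta=\eta/4\,.
\]
This input has finitely many jumps, and $J_{\sigma+u}>F(u)$ for all $u\geq0$. Its minimal cost exceeds that of the fluid input $F$ by at most $\varepsilon$. Indeed, one may serve the first job at rate $1$ and then use any feasible output for $F$, shifted by $\sigma+\eta$. This adds at most $\eta^2/2+\eta F(L)\leq\varepsilon$ to the cost.

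First take $F(u)=S(u\wedge a)$, where $a\leq L$. The buffer does not empty by time $\sigma+a$, so the rule pays at least $X(a)$. The fluid can be served at rate $r(u)\wedge1$ until time $a$ and at rate $1$ afterwards. Hence
\[
X(a)\leq c\left[\varepsilon+\int_0^aX(u)\,\dd u+\frac{X(a)^2}2\right]\ \ ,\ \ \forall a\in[0,L]\,.
\]
As long as $X(a)\leq1/c$, this gives $X(a)\leq2c\varepsilon+2c\int_0^aX(u)\,\dd u$, and Gronwall's inequality yields $X(a)<1/(2c)$. Since $X$ is continuous and $X(0)=0$, we conclude that $X(L)<1/2$.

Next take $F(u)=u\wedge L+u\wedge1$. Serving this fluid as it arrives costs $1$. For $u\leq L$ we have $X(u)\leq u\wedge\frac12$ and so
\[
F(u)-S(u)\geq u\wedge1-X(u)\geq0\,.
\]
Thus the buffer does not empty by time $\sigma+L$, and the workload is at least $1/2$ on $[\sigma+1,\sigma+L]$. It follows that $(L-1)/2\leq c(1+\varepsilon)\leq2c$, which contradicts the choice of $L$.
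\end{proof}

\subsection{When $J$ is a subordinator}
The first input in the last proof imitates the schedule of the machine. A L\'evy input cannot do this, because its conditional mean rate is constant. Define the \emph{deterministic clock rule} by
\begin{equation}\label{eq:det}
r_s(t)=q(t-s)\,.
\end{equation}
For smooth convex $D$, this sets the marginal cost of capacity equal to the age of the busy period whenever the rate is positive.

\begin{theorem}\label{thm:levy}
Let $J$ be a subordinator with $\rho=EJ_1<\infty$, and let $D$ satisfy the second model assumption. Assume that $J$ is compound Poisson or that $D(r)\geq dr$ for some $d>0$. Put
\[
\Gamma=E\sup_{a\geq0}\{J_a-Q(a)\}\in[0,\infty]\,.
\]
Every feasible output rate process $\tilde R$, even one which depends on the future input, satisfies
\[
\liminf_{T\to\infty}\frac{EC_T(\tilde R)}T\geq\Gamma\,.
\]
The rule \eqref{eq:det} satisfies $EC_T(R)\leq3\Gamma T$ for every $T>0$.
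\end{theorem}

In particular, a finite long-run average cost is attainable if and only if $\Gamma<\infty$.\medskip

\begin{proof}
By time reversal, $M_t$ is distributed as $\sup_{a\leq t}\{J_a-Q(a)\}$. Thus $EM_t\uparrow\Gamma$, and Theorem \ref{thm:lower} gives the first claim. Under \eqref{eq:det} we have $S_s(t)=Q(t-s)$, so $W_t\leq M_t$ and $EW_t\leq\Gamma$.

Let $A_t=t-\sigma_n$ on $(\sigma_n,\beta_n]$ and $A_t=0$ elsewhere. If $\sigma_n\leq T$ and $v=\beta_n\wedge T$, then Fubini's theorem gives
\[
\int_{\sigma_n}^vW_t\,\dd t=(v-\sigma_n)W_v+\int_{\sigma_n}^vA_tR_t\,\dd t-\int_{(\sigma_n,v]}A_t\,\dd J_t\,.
\]
Dropping the first term on the right and summing over $n$, we obtain
\[
\int_0^TA_tR_t\,\dd t\leq\int_0^TW_t\,\dd t+\int_{(0,T]}A_t\,\dd J_t\,.
\]
With respect to the usual augmentation of the filtration of $J$, the process $A$ is adapted, left-continuous and bounded on $[0,T]$, and $J_t-\rho t$ is a martingale. So the last integral has mean $\rho E\int_0^TA_t\,\dd t$. By \eqref{eq:Dq}, $D(R_t)=A_tR_t-Q(A_t)$ for almost every $t$. Therefore
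\[
E\int_0^TD(R_t)\,\dd t\leq E\int_0^TW_t\,\dd t+E\int_0^T\left[\rho A_t-Q(A_t)\right]\dd t\,.
\]
For every fixed $a$ we have $\rho a-Q(a)=E[J_a-Q(a)]\leq\Gamma$. The expected capacity cost is thus at most $2\Gamma T$, and adding the holding cost completes the proof.
\end{proof}

\begin{remark}\normalfont
The factor $3$ is exact for the rule \eqref{eq:det}. Let $J_t=t$ and $L>1$. Let $D(r)=r\wedge1+L(r-1)^+$ on $[0,2]$ and $D(r)=\infty$ for $r>2$. Every busy period has length $L+1$, with rates $0$, $1$ and $2$ during $1$, $L-1$ and $1$ units of time. Its holding cost is $L$ and its capacity cost is $2L$. The average cost $3L/(L+1)$ tends to $3$ as $L\to\infty$, while the constant rate $1$ has average cost $1$.
\end{remark}

\section{Two queueing examples}\label{sec:examples}
\subsubsection*{Example 1:}
This example compares schedules with constant rates. Take an $M/G/1$ queue with $D(r)=r^2$ and a L\'evy measure $\nu$ for which
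\[
\int x^2\nu(\dd x)=\infty\,,\qquad\zeta=\int x^{3/2}\nu(\dd x)<\infty\,.
\]
If the rate is constant during each on period, then the formula in Corollary 1 of \cite{jk} shows that the steady-state mean workload is infinite. This is so however the rate depends on the initial workload.

To bound $\Gamma$, serve all customers in parallel, giving rate $\sqrt x$ to a customer with demand $x$. By Campbell's formulas, the total rate at any time has mean at most $\rho$ and variance at most $\zeta$, and the mean workload is at most $\zeta/2$. Hence $\Gamma\leq\rho^2+3\zeta/2$. Here $q(a)=a/2$. By Theorem \ref{thm:levy}, a rate equal to half the age of the busy period has average cost at most $3\rho^2+9\zeta/2<\infty$.

\subsubsection*{Example 2:}
This example shows that some loss is unavoidable. Take a first-come first-served $M/M/1$ queue with arrival rate $\rho<1$ and mean demand $1$. Let $D(r)=(r-1)^+$ up to a maximal rate $\bar r>1$.

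Consider any nonanticipating rule which knows these parameters and observes at most the number of customers. Given its observations, the residual demand of the customer in service is exponential with mean $1$. So $EW_t\geq P(W_t>0)$. Also $D(R_t)\geq R_t-1_{\{W_t>0\}}$ for almost every $t$, and therefore
\[
EC_T(R)\geq E\int_0^TR_t\,\dd t=\rho T-EW_T\,.
\]
If $EC_T(R)=O(T)$, then $\liminf_T EW_T/T=0$. Hence in all cases $\limsup_TEC_T(R)/T\geq\rho$.

An operator who sees the workload may use the rate $\tilde R_t=1$ when $0<\tilde W_t\leq1$ and $\tilde R_t=\bar r$ when $\tilde W_t>1$. Let $g(y)=y\wedge1+(y-1)^+/\bar r$ and $f(w)=\int_0^wg(y)\,\dd y$. Between arrivals $f(\tilde W_t)$ decreases at rate $\tilde R_tg(\tilde W_t)=\tilde W_t+D(\tilde R_t)$. So the cost is at most the sum of the jumps of $f(\tilde W)$. Since $g$ is $1$-Lipschitz, $f(w+v)-f(w)\leq f(v)+wv$. With $V\sim\exp(1)$ it follows that
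\[
EC_T(\tilde R)\leq\rho T\,Ef(V)+\rho\,EC_T(\tilde R)\,,\qquad Ef(V)=1-\frac1e+\frac1{e\bar r}\,.
\]
The ratio of the two average costs is thus at least $(1-\rho)/Ef(V)$, which tends to $e/(e-1)$ as $\rho\downarrow0$ and $\bar r\to\infty$. In the setting of Theorem \ref{thm:levy}, the worst-case factor lost by seeing only the emptiness signal therefore lies between $e/(e-1)$ and $3$.

\section{Optimization with several classes}\label{sec:classes}
Finally, suppose that there are $n$ classes of work, each with a step function input, and with holding cost rates $h_1\geq\dots\geq h_n>0$. The output may be divided among the classes in any way, and a total rate $r$ costs $D(r)=r^\alpha$, where $\alpha>1$. Let $J^i$ and $W^i$ be the combined input and workload of the classes $1,\dots,i$. With $\delta_i=h_i-h_{i+1}$ and $h_{n+1}=0$, the cost is
\[
C_T(R)=\int_0^T\left[\sum_{i=1}^n\delta_iW_t^i+R_t^\alpha\right]\dd t\,.
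\]
Let $C_T^*$ be its infimum over all feasible rates and all divisions of the output.

Let $A^i_t$ be the age of the current busy period of $W^i$, with $A^i_t=0$ if $W_t^i=0$. Our rule gives preemptive priority to the nonempty class with the smallest index and uses the rate
\begin{equation}\label{eq:multi}
R_t=q(p_t)\,,\qquad p_t=\sum_{i=1}^n\delta_iA_t^i\,.
\end{equation}
It needs to know only which classes are empty.

\begin{theorem}\label{thm:classes}
Let $D(r)=r^\alpha$ with $\alpha>1$, and put $\gamma=\alpha/(\alpha-1)$. For all step function inputs and every $T\geq0$, the rule \eqref{eq:multi} satisfies
\[
C_T(R)\leq\gamma^{2\alpha}C_T^*\,.
\]
\end{theorem}

The factor does not depend on $n$ or on the holding cost rates. It equals $16$ at $\alpha=2$ and decreases to $e^2$ as $\alpha\to\infty$, but it is unbounded as $\alpha\downarrow1$.\medskip

\begin{proof}
Here $Q(a)$ is a constant multiple of $a^\gamma$, so $aq(a)=\gamma Q(a)$ and $D(q(a))=(\gamma-1)Q(a)$. If $H$ is the holding cost of the rule on $[0,T]$, then
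\[
C_T(R)=H+(\gamma-1)I\,,\qquad I=\int_0^TQ(p_t)\,\dd t\,.
\]
For $0\leq u\leq t\leq T$ define
\[
\phi(u,t)=\sum_{i=1}^n\delta_i1_{\{W^i>0\text{ on }[u,t]\}}\,,\qquad\lambda_u=\int_u^T\phi(u,t)\,\dd t\,.
\]
Note that $p_t=\int_0^t\phi(u,t)\,\dd u$, and that $\phi(u,t)$ does not increase when the interval $[u,t]$ is enlarged. Hence $p_u\geq\int_0^u\phi(v,t)\,\dd v$ for $u\leq t$, and by the chain rule
\begin{equation}\label{eq:forward}
\int_0^T\lambda_uq(p_u)\,\dd u\geq\int_0^T\!\!\int_0^t\phi(u,t)\,q\left(\int_0^u\phi(v,t)\,\dd v\right)\dd u\,\dd t=I\,.
\end{equation}
In the same way, $\lambda_t\geq\int_t^T\phi(u,v)\,\dd v$ for $u\leq t$, and so
\[
\int_0^Tp_tq(\lambda_t)\,\dd t\geq\int_0^T\!\!\int_u^T\phi(u,t)\,q\left(\int_t^T\phi(u,v)\,\dd v\right)\dd t\,\dd u=\int_0^TQ(\lambda_u)\,\dd u\,.
\]
That is, $\int_0^T\lambda_t^\gamma\,\dd t\leq\gamma\int_0^Tp_t\lambda_t^{\gamma-1}\dd t$. Both $p$ and $\lambda$ are bounded. As in the proofs of the inequalities of Hardy and of Garsia and Neveu (see Chapter VI of \cite{dm} for the latter), H\"older's inequality gives $\|\lambda\|_\gamma\leq\gamma\|p\|_\gamma$. Equivalently,
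\begin{equation}\label{eq:hardy}
\int_0^TQ(\lambda_u)\,\dd u\leq\gamma^\gamma I\,.
\end{equation}

Consider a competitor with total rate $\tilde R$, combined workloads $\tilde W^i$, holding cost $\tilde H$ and total cost $\tilde C$ on $[0,T]$. Suppose that $W_t^i>0$ and let $s=t-A^i_t$. During $[s,t]$ all of our output goes to the classes $1,\dots,i$, so $J^i[s,t]=W^i_t+\int_s^tR_u\,\dd u$. Consequently,
\[
\tilde W_t^i\geq W_t^i+\int_{t-A_t^i}^t(R_u-\tilde R_u)\,\dd u\,,
\]
and this is trivially true when $W_t^i=0$. Multiplying by $\delta_i$, summing over $i$ and integrating over $t$ gives
\[
\tilde H\geq H+\int_0^T\lambda_u(R_u-\tilde R_u)\,\dd u\,.
\]
Let $\theta\in(0,1]$. By \eqref{eq:Q}, $D(\tilde R_u)-\theta\lambda_u\tilde R_u\geq-Q(\theta\lambda_u)$. Together with \eqref{eq:forward} and \eqref{eq:hardy} this yields
\[
\tilde C\geq\theta\tilde H+\int_0^TD(\tilde R_u)\,\dd u\geq\theta H+\left[\theta-(\theta\gamma)^\gamma\right]I\,.
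\]
Choose $\theta=\gamma^{1-2\alpha}$. Since $(2\alpha-1)(\gamma-1)=\gamma+1$, we have $(\theta\gamma)^\gamma=\theta/\gamma$. Therefore
\[
\tilde C\geq\frac\theta\gamma\left[H+(\gamma-1)I\right]=\gamma^{-2\alpha}C_T(R)\,,
\]
as required.
\end{proof}

\begin{remark}\normalfont
Theorem \ref{thm:nine} covers general capacity costs and one class, while Theorem \ref{thm:classes} covers power laws and any number of classes. We do not know whether a randomized rule attains an absolute constant for general capacity costs and several classes.
\end{remark}

\begin{thebibliography}{99}
\bibitem{adhp} Azar, Y., Devanur, N. R., Huang, Z., \& Panigrahi, D. (2015). Speed scaling in the non-clairvoyant model. \emph{Proceedings of SPAA 2015}. doi:10.1145/2755573.2755582.
\bibitem{bcp} Bansal, N., Chan, H.-L., \& Pruhs, K. (2013). Speed scaling with an arbitrary power function. \emph{ACM Transactions on Algorithms}, 9(2), Article 18.
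\bibitem{bbk} Bekker, R., Boxma, O. J., \& Kella, O. (2008). Queues with delays in two-state strategies and L\'evy input. \emph{Journal of Applied Probability}, 45(2), 314--332.
\bibitem{chan} Chan, H.-L., Edmonds, J., Lam, T.-W., Lee, L.-K., Marchetti-Spaccamela, A., \& Pruhs, K. (2009). Nonclairvoyant speed scaling for flow and energy. \emph{Proceedings of STACS 2009}, 255--264.
\bibitem{dm} Dellacherie, C., \& Meyer, P.-A. (1982). \emph{Probabilities and Potential B}. North-Holland.
\bibitem{dh} Devanur, N. R., \& Huang, Z. (2014). Primal dual gives almost optimal energy efficient online algorithms. \emph{Proceedings of SODA 2014}.
\bibitem{doshi} Doshi, B. T. (1978). Optimal control of the service rate in an M/G/1 queueing system. \emph{Advances in Applied Probability}, 10(3), 682--701.
\bibitem{fk} Feinberg, E. A., \& Kella, O. (2002). Optimality of D-policies for an M/G/1 queue with a removable server. \emph{Queueing Systems}, 42, 355--376.
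\bibitem{gh} George, J. M., \& Harrison, J. M. (2001). Dynamic control of a queue with adjustable service rate. \emph{Operations Research}, 49(5), 720--731.
\bibitem{jk} Jacobovic, R., \& Kella, O. (2019). Steady-state optimization of an exhaustive L\'evy storage process with intermittent output and random output rate. arXiv:1906.10621.
\bibitem{kmmo} Karlin, A. R., Manasse, M. S., McGeoch, L. A., \& Owicki, S. (1994). Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11, 542--571.
\bibitem{kella1998} Kella, O. (1998). An exhaustive L\'evy storage process with intermittent output. \emph{Stochastic Models}, 14(4), 979--992.
\bibitem{khanna} Khanna, Y. (2026). Stochastic network speed scaling with competitive ratios independent of the network. arXiv:2610.03848.
\bibitem{lam} Lam, T.-W., Lee, L.-K., Ting, H.-F., To, I. K. K., \& Wong, P. W. H. (2009). Sleep with guilt and work faster to minimize flow plus energy. \emph{Proceedings of ICALP 2009}.
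\bibitem{lbt} Le Boudec, J.-Y., \& Thiran, P. (2001). \emph{Network Calculus}. Springer.
\bibitem{ls} Lorch, J. R., \& Smith, A. J. (2001). Improving dynamic voltage scaling algorithms with PACE. \emph{Proceedings of SIGMETRICS 2001}.
\bibitem{wat} Wierman, A., Andrew, L. L. H., \& Tang, A. (2012). Power-aware speed scaling in processor sharing systems: Optimality and robustness. \emph{Performance Evaluation}, 69(12), 601--622.
\end{thebibliography}
\end{document}
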